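# Quantiles of Undirected Social Networks: Polling, Leader Placement and Polarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every connected undirected weighted network has quantiles. For each $k$ there is a panel of $k$ nodes, possibly with repetitions, such that wherever two French-DeGroot leaders with opinions $0$ and $1$ are placed, the mean steady-state opinion lies between $\sigma/(k+1)$ and $(\sigma+1)/(k+1)$, where $\sigma$ is the sum of the panel's opinions. Among strongly connected directed networks, only the reversible ones have such panels for every population distribution. We give three consequences. First, the panel average estimates the mean opinion within $(\ell-1)/k$ for every placement of $\ell$ leaders with opinions in $[0,1]$. Second, a party that places $k$ leaders first can hold an opponent with $\ell$ leaders to the share $\min\{1,\ell/(k+1)\}$, which is the exact worst case. Third, for integer weights and degrees at most $\Delta$, adding $m$ ties, $3\le m\le n$, limits the polarization caused by any $\ell$ leaders to $O(\ell\Delta n/m)$. This order is optimal in the worst case for $\Delta\ge5$, $\ell\ge2$ and $m\ge\ell\Delta$.

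**Keywords:** Opinion Dynamics, Control of Networks, Resistance Distance, Discrepancy

## 1. Introduction

When two parties compete in a social network, the outcome depends on where their leaders sit. Yi and Patterson (2019) expressed the resulting disagreement and polarization through distances between the two leaders. They also asked for a network that behaves well for every placement, and constructed one by sparsifying the complete graph.

In most applications the network is already there, and one can observe, recruit or connect only a few of its members. We ask what can be guaranteed in that situation, with a budget that does not grow with the network and with no knowledge of where the leaders will appear.

On a path, the answer is given by quantiles. Choose $k$ nodes that cut the population into $k+1$ equal parts. Polling them locates the boundary between two camps to within one part. Recruiting them confines a rival leader to one part. A general network has no ordering and may have no small separators, so there is no evident substitute for these nodes.

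Our main result, Theorem 4.1, is that a substitute exists in every connected undirected network, with no loss at all. There are nodes $t_1,\dots,t_k$, not necessarily distinct, such that every steady state $x$ with one leader at $0$ and one at $1$ satisfies
$$\frac{\sum_i x_{t_i}}{k+1}\ \le\ \text{mean opinion}\ \le\ \frac{1+\sum_i x_{t_i}}{k+1}.$$
Neither the size of the network nor its weights enter the bound. The panel minimizes an explicit electrical energy. For strongly connected directed networks, we prove that the existence of such panels for all population distributions characterizes reversibility.

We then solve three problems in the worst case: polling a network, placing leaders before an opponent does, and adding ties to limit polarization. For two-leader polling and for the placement game we obtain the exact constants. For added ties we obtain the optimal order. In particular, $O(\Delta/\epsilon)$ new ties keep two-leader polarization below $\epsilon n$ in any sufficiently large connected unweighted network of maximum degree $\Delta$. We also show that if the panel must consist of distinct members of a prescribed subpopulation, the error of its average is $O((\log n)/k)$ for two leaders, and that this logarithm is sometimes necessary.

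*Related Work:* Yildiz et al. (2013), Vassio et al. (2014) and Yi, Castiglia and Patterson (2019) study the placement of leaders against opponents whose positions are known. Musco et al. (2018) and Rácz and Rigobon (2022) modify edges to reduce polarization in the Friedkin-Johnsen model. Our choices are made before the leaders are known.

On trees, quantiles come from the classical centroid argument. On general graphs, the case $k=\ell=1$ of our game bound is immediate from the resistance formula for the steady state (Como and Fagnani, 2016). Linderman and Steinerberger (2020) give weighted quadrature rules on graphs for functions of low frequency. Our polling bound has equal weights and extends Koksma's inequality from intervals to networks.

The closest general results come from social choice. Ranking nodes by the order in which a random walk first visits them turns leader placement into committee selection. For arbitrary rankings there is a committee of size $k$ to which no outsider is preferred by more than a $C/k$ fraction of voters. Jiang, Munagala and Wang (2020) obtained $C=16$. Charikar et al. (2025) and later work lowered $C$ to about $5$, and no general bound below $2/(k+1)$ is possible; see Song, Nguyen and Lin (2025). Through this translation, those theorems give Lemma 4.5 for nodes outside the panel, and the bounds that rest on it, up to a constant factor. They do not give the quantile inequality, equal polling weights or the exact constants.

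Our proof borrows two ideas from potential theory: energy-minimizing configurations and the domination principle. Baker and Shokrieh (2013) use energy minimization over integer configurations on graphs in the study of chip-firing.

*Paper Outline:* Section 2 collects notation and electrical facts. Section 3 states the models and problems. Section 4 proves the quantile theorem and its converse, and Section 5 applies it. Section 6 gives examples with matching lower bounds. Section 7 concludes.

## 2. Preliminaries

### 2.1 Notation

Except in Section 4.3, $G=(V,E,w)$ is a connected undirected graph with $n\ge2$ nodes and positive weights. Degrees are weighted degrees. Let $e_u$ be the standard basis vectors and $b_{u,v}=e_u-e_v$. The Laplacian is $L=\sum_{(u,v)\in E}w(u,v)b_{u,v}b_{u,v}^T$, and $L^\dagger$ is its pseudoinverse. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_A$ for the indicator of $A$, and $J=I-\mathbf 1\mathbf 1^T/n$. Inequalities and absolute values of vectors are entrywise.

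### 2.2 Resistance Distance and Harmonic Extension

The resistance distance is $r_{u,v}=b_{u,v}^TL^\dagger b_{u,v}$. A vector $f$ is *harmonic* at $u$ if $(Lf)_u=0$. For nonempty $S\subseteq V$, let $H_Sf$ be the unique vector that equals $f$ on $S$ and is harmonic elsewhere. For $s\in S$, put $h^{s,S}=H_Se_s$. These vectors are nonnegative and sum to $\mathbf 1$.

We use three standard facts (Lyons and Peres, 2016; Dörfler and Bullo, 2013).

* **Maximum principle.** If $f\le0$ on a nonempty set $S$ and $Lf\le0$ outside $S$, then $f\le0$.
* **Foster's identity.** We have $\sum_{(u,v)\in E}w(u,v)r_{u,v}=n-1$, and each term is at most $1$.
* **Kron reduction.** For $|S|\ge2$, the Schur complement $L^S$ of $L$ onto $S$ is the Laplacian of a connected graph on $S$ with the same resistance distances. If $f$ is harmonic outside $S$, then $(Lf)_S=L^Sf_S$.

## 3. Problem Formulation

### 3.1 System Model

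**French-DeGroot Model.** A nonempty set $S$ of leaders holds fixed opinions $\beta_s\in[0,1]$. All other nodes follow $\dot x_v=-(Lx)_v$, so the steady state is $x=H_S\beta$.

For $u\ne v$, let $x^{u,v}$ be the steady state with leader $u$ at $1$ and leader $v$ at $0$. Define $g_v(a,u)=b_{a,v}^TL^\dagger b_{u,v}$. Then
$$x^{u,v}_a=\frac{g_v(a,u)}{r_{u,v}},\qquad Lx^{u,v}=\frac{b_{u,v}}{r_{u,v}},\qquad x^{v,u}=\mathbf 1-x^{u,v}.\tag{1}$$

**Friedkin-Johnsen Model.** Each node has a preference $\beta_v\in[0,1]$ and a susceptibility $\kappa_v\ge0$ to outside sources. With $K=\operatorname{diag}(\kappa)\neq0$, the steady state is $x=(L+K)^{-1}K\beta$.

### 3.2 Mean Opinion, Disagreement and Polarization

The population is described by a probability vector $\mu$ on $V$, and the mean opinion is $\mu^Tx$. When all leaders hold $0$ or $1$, we call this the *share* of the party with opinion $1$. As in Yi and Patterson (2019), disagreement and polarization are
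$$\mathcal D=x^TLx,\qquad \mathcal P=x^TJx=\min_c\sum_a(x_a-c)^2.$$

### 3.3 Problems

**Problem 3.1.** Choose $k$ nodes whose steady-state opinions determine the mean opinion as accurately as possible, for all placements of the leaders.

**Problem 3.2.** Choose at most $k$ leaders with opinion $0$. An opponent then chooses at most $\ell$ other nodes as leaders with opinion $1$. Minimize the opponent's share.

**Problem 3.3.** Add at most $m$ ties to $G$, where a tie raises the weight of a pair by $1$. Minimize the largest polarization that $\ell$ leaders can then cause.

One object serves for all three problems. A *panel* is a list $T=(t_1,\dots,t_k)$ of $k\ge1$ nodes, with repetitions allowed. Its multiplicity vector is $\nu=\sum_ie_{t_i}$. We also write $T$ for the underlying set.

**Definition 3.1.** The panel $T$ is a *$k$-quantile panel* for $(G,\mu)$ if, for all $u\ne v$,
$$\nu^Tx^{u,v}\ \le\ (k+1)\,\mu^Tx^{u,v}\ \le\ 1+\nu^Tx^{u,v}.\tag{2}$$

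By (1), the right inequality for $(u,v)$ is the left inequality for $(v,u)$.

## 4. Analysis

### 4.1 Existence of Quantile Panels

Embed the nodes by $y_a=(L^\dagger)^{1/2}(e_a-\mu)$. Then
$$\sum_a\mu_ay_a=0,\qquad g_v(a,u)=\langle y_a-y_v,\ y_u-y_v\rangle.\tag{3}$$
Define the energy of a panel as
$$\Phi(T)=\Big\|\sum_{i=1}^ky_{t_i}\Big\|^2+\sum_{i=1}^k\|y_{t_i}\|^2.$$

**Theorem 4.1.** *Every connected undirected network has a $k$-quantile panel for every $\mu$ and every $k\ge1$. Any panel whose energy cannot be lowered by replacing one entry is such a panel.*

The proof uses two lemmas. The first identifies the effect of a replacement with a polling error.

**Lemma 4.2.** *If $T'$ is obtained from $T$ by replacing one copy of $t$ by $v\ne t$, then*
$$\Phi(T)-\Phi(T')=2r_{t,v}\,\big(\nu-(k+1)\mu\big)^Tx^{t,v}.$$

*Proof.* Let $Y=\sum_iy_{t_i}$ and $d=y_t-y_v$. The first term of $\Phi$ falls by $2\langle Y,d\rangle-\|d\|^2$, and the second falls by $2\langle y_v,d\rangle+\|d\|^2$. The total is $2\langle Y+y_v,d\rangle$. By (3),
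$$Y+y_v=\sum_a\big(\nu_a-(k+1)\mu_a\big)(y_a-y_v).$$
Finally, $\langle y_a-y_v,d\rangle=g_v(a,t)=r_{t,v}x^{t,v}_a$. ∎

Lemma 4.2 concerns only placements in which the leader with opinion $1$ belongs to the panel. The second lemma shows that these placements control all others.

**Lemma 4.3.** *Fix $v\in V$ and $\theta\ge0$. If $\nu^Tx^{u,v}\le\theta\mu^Tx^{u,v}$ for all $u\in T\setminus\{v\}$, then the same holds for all $u\ne v$.*

*Proof.* View the error as a function of the position of the leader:
$$W_u=\sum_a(\nu_a-\theta\mu_a)\,g_v(a,u).$$
Then $W_v=0$, and $W_u=r_{u,v}(\nu-\theta\mu)^Tx^{u,v}$ for $u\ne v$. Thus $W\le0$ on $T\cup\{v\}$.

Applying $L$ to the vector $u\mapsto g_v(a,u)$ gives $b_{a,v}$. Hence $(LW)_u=\nu_u-\theta\mu_u$ for $u\ne v$, which is nonpositive outside $T\cup\{v\}$. The maximum principle gives $W\le0$. ∎

*Proof of Theorem 4.1.* There are finitely many panels of size $k$, so some panel cannot be improved by a replacement. By Lemma 4.2, any such panel satisfies the left inequality in (2) for $u\in T$. Lemma 4.3 with $\theta=k+1$ extends this to all pairs. Exchanging $u$ and $v$ gives the right inequality. ∎

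An exact panel can be found by enumerating the $n^k$ lists. Local search finds an approximate one in polynomially many steps when the ratio of the edge weights is polynomially bounded.

**Proposition 4.4.** *Let $0<\epsilon\le1$. From any panel, $O(k^3n^2w_{\max}/(\epsilon w_{\min}))$ replacements yield a panel with*
$$\nu^Tx^{u,v}\le(k+1+\epsilon)\mu^Tx^{u,v}\le1+\epsilon+\nu^Tx^{u,v}\quad\text{for all }u\ne v.$$

*Proof.* Replace $t\in T$ by $v$ whenever the left inequality fails for $(t,v)$. This can be tested directly from (1). Since $\nu^Tx^{t,v}\ge1$, Lemma 4.2 shows that $\Phi$ falls by at least $2\epsilon r_{t,v}/(k+2)$.

All resistances between distinct nodes lie between $1/(nw_{\max})$ and $n/w_{\min}$. Also $y_a=\sum_c\mu_c(y_a-y_c)$ and $\|y_a-y_c\|^2=r_{a,c}$, so $0\le\Phi\le k(k+1)n/w_{\min}$. This bounds the number of steps. At termination, apply Lemma 4.3 with $\theta=k+1+\epsilon$, and exchange $u$ and $v$. ∎

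With this panel, the proofs of Theorems 5.1, 5.4 and 5.5 lose only a factor $1+O(\epsilon)$.

### 4.2 Influence and Total Variation

We first bound the influence of one node when the panel's opinions are held fixed.

**Lemma 4.5.** *Let $T$ be a $k$-quantile panel, let $S\supseteq T$, and let $s\in S$. Then*
$$\mu^Th^{s,S}\le\frac{1+\nu_s}{k+1}.$$

*Proof.* Put $f=\mathbf 1-h^{s,S}$. This vector is harmonic outside $S$, is at most $1$, and equals $1$ on $S\setminus\{s\}$. So $(Lf)_u\ge0$ for all $u\ne s$. Moreover,
$$f=\sum_{u\ne s}(Lf)_u\,r_{u,s}\,x^{u,s},$$
because the difference of the two sides vanishes at $s$ and is harmonic elsewhere. The coefficients are nonnegative, so (2) gives
$$k-\nu_s=\nu^Tf\le(k+1)\mu^Tf=(k+1)(1-\mu^Th^{s,S}).\qquad∎$$

To treat more than two leaders, we decompose a vector into two-leader steady states. Define the seminorm
$$\mathrm{TV}(f)=\min\Big\{\sum_{u\ne v}|\alpha_{u,v}|\ :\ f=c\mathbf 1+\sum_{u\ne v}\alpha_{u,v}x^{u,v}\text{ for some }c\Big\}.$$

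**Lemma 4.6.**

*(a) Every $f\in\mathbb R^V$ satisfies $\mathrm{TV}(f)\le\sum_{(u,v)\in E}w(u,v)r_{u,v}|f_u-f_v|$.*

*(b) Every French-DeGroot steady state with $\ell$ leaders satisfies $\mathrm{TV}(x)\le\ell-1$.*

*(c) Every Friedkin-Johnsen steady state satisfies $\mathrm{TV}(x)\le\operatorname{tr}\big(K(L+K)^{-1}\big)-1$.*

For binary $f$, the sum in (a) is the resistance-weighted cut size of Cesa-Bianchi et al. (2013). The random set used for (c) is the root set of a random spanning forest (Avena and Gaudillière, 2018).

*Proof.* (a) By (1),
$$Lf=\sum_{(u,v)\in E}w(u,v)(f_u-f_v)b_{u,v}=L\sum_{(u,v)\in E}w(u,v)r_{u,v}(f_u-f_v)x^{u,v},$$
and the kernel of $L$ consists of the constants.

(b) For $\ell=1$ the vector $x$ is constant. Otherwise, let $w^S$ be the weights of the Kron reduction onto the leader set $S$. Then $Lx=\sum_{\{u,v\}\subseteq S}w^S(u,v)(x_u-x_v)b_{u,v}$. The argument for (a), with $|x_u-x_v|\le1$, gives
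$$\mathrm{TV}(x)\le\sum_{\{u,v\}\subseteq S}w^S(u,v)r_{u,v}=\ell-1$$
by Foster's identity for the reduced graph.

(c) Row $v$ of the augmented matrix $[L+K\mid K\beta]$ is $[e_v^TL\mid0]+\kappa_v[e_v^T\mid\beta_v]$. Expand both determinants in Cramer's rule by linearity in the rows, and let $S$ be the set of rows in which the second summand is chosen. The terms with $S=\emptyset$ vanish. Each other $S$ gives the linear system that defines $H_S\beta$. Therefore
$$x=\sum_{S\ne\emptyset}p_SH_S\beta,\qquad p_S=\frac{\det(L_{V\setminus S,V\setminus S})\prod_{v\in S}\kappa_v}{\det(L+K)},$$
where the $p_S$ are nonnegative and sum to $1$. Also
$$\sum_{S\ni v}p_S=\kappa_v\frac{\partial}{\partial\kappa_v}\log\det(L+K)=\kappa_v\big((L+K)^{-1}\big)_{v,v}.$$
By (b), $\mathrm{TV}(x)\le\sum_Sp_S(|S|-1)$, which is the stated bound. ∎

### 4.3 Quantiles Characterize Reversibility

In this subsection, $G$ is a strongly connected directed network with $(Lx)_a=\sum_cw(a,c)(x_a-x_c)$. Steady states and quantile panels are defined as before. The network is *reversible* if $\pi_aw(a,c)=\pi_cw(c,a)$ for some positive vector $\pi$ and all $a,c$.

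**Theorem 4.7.** *The following are equivalent:*

1. *$G$ is reversible.*
2. *A $k$-quantile panel exists for every $\mu$ and $k$.*
3. *A $1$-quantile panel exists for every $\mu$.*

*Proof.* Scaling the rows of $L$ by positive numbers does not change any $x^{u,v}$. Thus Theorem 4.1 shows that 1 implies 2, and 2 clearly implies 3.

Assume 3. Scale the rows by a positive left null vector of $L$, so that $L\mathbf 1=L^T\mathbf 1=0$. We show that $L$ is then symmetric. The matrix $Z=L^\dagger$ satisfies $LZ=J$ and $Z\mathbf 1=Z^T\mathbf 1=0$.

For $u\ne v$, let $z=Zb_{u,v}$ and $\rho_{u,v}=z_u-z_v=z^TLz$. This number is positive, since $z$ is not constant and $L+L^T$ is the Laplacian of a connected undirected graph. We have $x^{u,v}=(z-z_v\mathbf 1)/\rho_{u,v}$, and so
$$\rho_{u,v}\big(2\mu^Tx^{u,v}-1\big)=\psi_u(\mu)-\psi_v(\mu)+\omega_{u,v},\tag{4}$$
where $\psi_u(\mu)=2\mu^TZe_u-Z_{u,u}$ and $\omega=Z-Z^T$.

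Let $C_u$ be the polytope of probability vectors $\mu$ with $\mu^Tx^{u,v}\ge1/2$ for all $v\ne u$. If $(u)$ is a $1$-quantile panel for $\mu$, then $\mu\in C_u$. Hence the $C_u$ cover the probability simplex. Their *nerve* is the simplicial complex whose faces are the sets $A\subseteq V$ with $\bigcap_{u\in A}C_u\neq\emptyset$. The nerve of a finite family of convex polytopes is homotopy equivalent to their union (Björner, 1995). This nerve is therefore contractible.

Every pair $\{u,v\}$ is an edge of the nerve, because $(e_u+e_v)/2\in C_u\cap C_v$. On $C_u\cap C_v$ the left side of (4) vanishes. If $\{u,v,a\}$ is a face, summing (4) at a common point gives
$$\omega_{u,v}+\omega_{v,a}+\omega_{a,u}=0.$$
Thus $\omega$ is a $1$-cocycle on a contractible complex. It follows that $\omega_{u,v}=\phi_u-\phi_v$ for some vector $\phi$ and all pairs $u,v$. Since $\omega\mathbf 1=0$, the vector $\phi$ is constant. So $Z$ is symmetric, and so is $L=Z^\dagger$. ∎

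## 5. Optimizing Polls, Leader Placement and Polarization

We return to undirected networks and address the problems of Section 3.3.

### 5.1 Polling a Network

**Theorem 5.1.** *Let $T$ be a $k$-quantile panel. For every $x=x^{u,v}$,*
$$\Big|\mu^Tx-\frac{\nu^Tx+1/2}{k+1}\Big|\le\frac1{2(k+1)}.\tag{5}$$
*For every $f\in\mathbb R^V$,*
$$\Big|\mu^Tf-\frac1k\sum_{i=1}^kf_{t_i}\Big|\le\frac{\mathrm{TV}(f)}k,\qquad \mu^T|f-H_Tf|\le\frac{\mathrm{TV}(f)}{k+1}.\tag{6}$$

*Proof.* Inequality (5) restates (2). The left sides in (6) are seminorms that vanish on constants, so it suffices to bound them by $1/k$ and $1/(k+1)$ for $x=x^{u,v}$. By (2),
$$\mu^Tx-1\le(\nu-k\mu)^Tx\le\mu^Tx,$$
which proves the first bound.

For the second, let $\varphi=H_Tx$, $z=x-\varphi$ and $S=T\cup\{u,v\}$. The vector $z$ vanishes on $T$ and is harmonic outside $S$, so
$$z=z_uh^{u,S}+z_vh^{v,S}.$$
A coefficient here can be nonzero only for a node outside $T$. Lemma 4.5 therefore gives $\mu^T|z|\le(|z_u|+|z_v|)/(k+1)$.

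Since $0\le\varphi\le\mathbf 1$, we have $|z_u|+|z_v|=1-(\varphi_u-\varphi_v)$. The vector $L\varphi$ is supported on $T$, where $x=\varphi$. Hence
$$\varphi_u-\varphi_v=r_{u,v}\,\varphi^TLx=r_{u,v}\,\varphi^TL\varphi\ge0.\qquad∎$$

By Lemma 4.6, a single panel estimates the mean within $(\ell-1)/k$ for all $\ell$, all placements and all leader opinions. Its answers also reconstruct the individual opinions with mean absolute error at most $(\ell-1)/(k+1)$. In the Friedkin-Johnsen model, $\ell$ is replaced by $\operatorname{tr}(K(L+K)^{-1})$.

For uniform $\mu$, the reconstruction $\varphi=H_Tx$ also gives $\mathcal P$ within $2n(\ell-1)/(k+1)$. Indeed, the error is $(x-\varphi)^TJ(x+\varphi)$, and $\|J(x+\varphi)\|_\infty\le2$.

### 5.2 Polling from a Roster

A quantile panel may repeat nodes and may use nodes outside the support of $\mu$. Forbidding both costs at most a logarithm.

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. For every $A\subseteq V$ and $1\le k\le|A|$, some $k$-element set $T\subseteq A$ satisfies*
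$$\Big|\frac1{|A|}\sum_{a\in A}f_a-\frac1k\sum_{t\in T}f_t\Big|\le\frac{C\log n}{k}\,\mathrm{TV}(f)\quad\text{for all }f.$$

We need a bound on determinants. Its proof adapts the Cauchy-Binet proof of the transfer-current theorem of Burton and Pemantle (1993).

**Lemma 5.3.** *Fix a node $o$. Let $M$ have rows indexed by pairs $u\neq v$ and entries $M_{(u,v),a}=x^{u,v}_a-x^{u,v}_o$. Every square submatrix of $M$ has determinant in $[-1,1]$.*

*Proof.* Column $o$ is zero, so consider rows $(u_i,v_i)$ and columns $a_i\ne o$, for $1\le i\le j$. Delete coordinate $o$ from all vectors. Let $B$ be the resulting incidence matrix of $G$, and let $L_o=B\operatorname{diag}(w)B^T$. Let $U$ have columns $b_{u_i,v_i}$, and let $U'$ have columns $b_{a_i,o}$. By (1), the determinant in question is
$$\det(U^TL_o^{-1}U')\Big/\prod_ir_{u_i,v_i}.$$

Compute the coefficient of $\lambda^j$ in $\det(L_o+\lambda U'U^T)$ in two ways, by the matrix determinant lemma and by Cauchy-Binet. This gives
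$$\det L_o\cdot\det(U^TL_o^{-1}U')=\sum_{\substack{Q\subseteq E\\|Q|=n-1-j}}\det[B_Q\ U]\,\det[B_Q\ U']\prod_{e\in Q}w(e).$$
Incidence matrices are totally unimodular, so the determinants on the right lie in $\{0,\pm1\}$. Each term is therefore bounded in absolute value by the corresponding term for $U'=U$. By Hadamard's inequality,
$$|\det(U^TL_o^{-1}U')|\le\det(U^TL_o^{-1}U)\le\prod_ir_{u_i,v_i}.\qquad∎$$

*Proof of Theorem 5.2.* The hereditary discrepancy $\operatorname{herdisc}(M)$ is the maximum, over column submatrices $M'$, of $\min_\chi\|M'\chi\|_\infty$, where $\chi$ ranges over sign vectors. We use two known results.

* If all minors of a real $p\times q$ matrix lie in $[-1,1]$, its hereditary discrepancy is $O(\sqrt{\log p\,\log q})$ (Jiang and Reis, 2022).
* Every vector $z$ with entries in $[0,1]$ can be rounded to a $0/1$ vector $z'$ with $\|M(z-z')\|_\infty\le2\operatorname{herdisc}(M)$ (Lovász, Spencer and Vesztergombi, 1986).

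Attach a new leaf $o$ to any node $s$. This leaves the existing steady states unchanged on $V$, and row $(s,o)$ of $M$ equals $1$ on $V$. Restrict $M$ to the columns in $A$ and round $z=(k/|A|)\mathbf 1_A$. By Lemma 5.3, every row has error $O(\log n)$.

In particular, the rounded set has size $k+O(\log n)$. Add or delete $O(\log n)$ members of $A$ to obtain a set $T$ of size exactly $k$. The entries of $M$ lie in $[-1,1]$, so the errors remain $O(\log n)$. Now $\mathbf 1_T-z$ is orthogonal to the constants. Hence $|(\mathbf 1_T-z)^Tx^{u,v}|=O(\log n)$ for all pairs, and the definition of $\mathrm{TV}$ completes the proof. ∎

### 5.3 Placing Leaders First

**Theorem 5.4.** *In Problem 3.2, a party that occupies a $k$-quantile panel holds the opponent's share to at most $\min\{1,\ell/(k+1)\}$. For all $k,\ell\ge1$, no smaller bound can be guaranteed on all connected undirected weighted networks, even for uniform $\mu$.*

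*Proof.* If the opponent chooses $S_1\subseteq V\setminus T$, the steady state is $\sum_{s\in S_1}h^{s,T\cup S_1}$. By Lemma 4.5, each summand has mean at most $1/(k+1)$. Proposition 6.3 gives the lower bound. ∎

### 5.4 Making an Existing Network Robust

For every even $k\ge2$ there is a $3$-regular bipartite multigraph $R_k$ on $k$ nodes whose second smallest Laplacian eigenvalue is at least $3-2\sqrt2>1/6$ (Marcus, Spielman and Srivastava, 2018). We place this graph on a quantile panel.

**Theorem 5.5.** *Let $G$ have integer weights and degrees at most $\Delta$, and let $3\le m\le n$. One can add at most $m$ ties so that, for every $\ell$, every French-DeGroot steady state of the new network with $\ell$ leaders satisfies*
$$\mathcal P\le\frac{2n}{m}\,(12\mathcal D+\ell)\le\frac{170\,\ell\Delta n}{m}.$$

*Proof.* Let $k=2\lfloor m/3\rfloor$, so that $k\le n$ and $k+1\ge m/2$. Take a $k$-quantile panel of $G$ for uniform $\mu$. For each edge $ij$ of $R_k$ with $t_i\ne t_j$, add the tie $(t_i,t_j)$. This uses at most $3k/2\le m$ ties.

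Let $x$ be a steady state of the new network with leader set $S$, and put $c=\nu^Tx/k$. The spectral gap of $R_k$ gives
$$\sum_a\nu_a(x_a-c)^2\le6\sum_{ij\in R_k}(x_{t_i}-x_{t_j})^2\le6\mathcal D.$$

Nodes outside $S'=S\cup T$ have no new ties, so $x$ is harmonic there in the original graph. Thus $x=\sum_{s\in S'}x_sh^{s,S'}$. Jensen's inequality and Lemma 4.5 give
$$\frac{\mathcal P}n\le\sum_a\mu_a(x_a-c)^2\le\sum_{s\in S'}\frac{1+\nu_s}{k+1}(x_s-c)^2\le\frac{12\mathcal D+\ell}{k+1}.$$
The last step uses $1+\nu_s\le2\nu_s$ on $T$, and $(x_s-c)^2\le1$ on $S\setminus T$. This proves the first inequality.

It remains to bound $\mathcal D$. A node $a$ has at most $\Delta$ neighbors in $G$, so $\mathrm{TV}(e_a)\le\Delta$ by Lemma 4.6(a). Applying (6) to $e_a$ gives $\nu_a\le k/n+\Delta\le2\Delta$. The new degrees are therefore at most $7\Delta$.

The steady state minimizes disagreement among all vectors with the given leader values. Comparing it with the vector that is zero on all followers gives $\mathcal D\le7\Delta\ell$. Hence $12\mathcal D+\ell\le85\Delta\ell$. ∎

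## 6. Examples

We give one lower bound for each theorem of Section 5. The first shows that the constant in (5) is exact.

**Proposition 6.1.** *On the unweighted $n$-node path with uniform $\mu$, fix any panel of size $k<n$. Every estimate of the mean from the panel's opinions has error at least $\frac1{2(k+1)}-\frac1n$ for some pair of leaders.*

*Proof.* Some run of $q\ge n/(k+1)-1$ consecutive nodes is not polled. The steady state $x^{j,j+1}$ is the indicator of $\{1,\dots,j\}$. Moving $j$ across the run gives two steady states that agree on the panel and whose means differ by at least $(q-1)/n$. The estimate errs by at least half of this on one of them. ∎

Next we show that the logarithm in Theorem 5.2 is necessary. On the same network, an unrestricted panel represents the same population with error at most $1/k$.

**Proposition 6.2.** *Let $N=3^j$ with $j\ge1$, and let $k=(N+1)/2$. There are a weighted network on $4N$ nodes and a set $A$ of $N$ nodes with the following property. For every $k$-element set $T\subseteq A$, the averages of some $x^{u,v}$ over $T$ and over $A$ differ by at least $(j/18-1)/k$.*

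*Proof.* Newman and Nikolov (2011) construct three orderings of an $N$-element set $A$ such that, for every sign vector $\chi$, some prefix $\Pi$ of one ordering has $|\chi^T\mathbf 1_\Pi|\ge j/3+1$. Take three disjoint unweighted paths on $N$ nodes, one for each ordering. Add the nodes of $A$, and join each to its position on each path by an edge of weight $N^{-3}$.

Given $T$, choose $\Pi$ for $\chi=2\cdot\mathbf 1_T-\mathbf 1_A$. Since $\chi^T\mathbf 1_A=1$, the prefix is nonempty and proper. On its path, place a leader with opinion $1$ at position $|\Pi|$ and a leader with opinion $0$ at the next position.

Each light edge carries current at most $N^{-3}$. Each path edge other than the one between the leaders therefore carries current at most $N^{-2}$. So opinions vary by at most $1/N$ on each side of the leaders, and on each of the other two paths. A node of $A$ averages its three neighbors. Hence, for some constant $c$,
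$$\big|x_a-\tfrac13(\mathbf 1_\Pi)_a-c\big|\le1/N\qquad\text{for all }a\in A.$$

The vector $\eta=\mathbf 1_T-(k/N)\mathbf 1_A$ sums to zero and has entries in $[-1,1]$. Also
$$|\eta^T\mathbf 1_\Pi|=\tfrac12\big|\chi^T\mathbf 1_\Pi-|\Pi|/N\big|\ge j/6.$$
Thus $|\eta^Tx|\ge j/18-1$. Dividing by $k$ gives the claim. ∎

Weighted paths are the worst networks for the party that moves first.

**Proposition 6.3.** *On the path with $n>k$ nodes, weights $w(i,i+1)=n^i$ and uniform $\mu$, the opponent in Problem 3.2 can always obtain a share of at least*
$$\min\Big\{1,\frac\ell{k+1}\Big\}\Big(1-\frac kn\Big)\Big(1-\frac1n\Big).$$

*Proof.* We may assume that the first party places at least one leader. Its leaders divide the remaining nodes into at most $k+1$ runs, which do not affect one another.

One opposing leader raises every opinion in a run to at least $1-1/n$. If the run contains an end of the path, place this leader next to the first party's leader, and the whole run adopts opinion $1$. Otherwise, suppose the run starts at $a+1$, and place the leader at its right end. Opinions increase along the run, and
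$$x_{a+1}\ge\frac{n^{-a}}{\sum_{i\ge a}n^{-i}}=1-\frac1n.$$
The opponent takes the $\ell$ longest runs, or all of them if there are fewer. ∎

Finally, the bound of Theorem 5.5, combined with the trivial bound $\mathcal P\le n/4$, has the optimal order.

**Proposition 6.4.** *There is an absolute constant $c>0$ with the following property. For $\Delta\ge5$, $\ell\ge2$ and $m\ge1$, there are arbitrarily large connected networks with integer weights and degrees at most $\Delta$ in which, after any $m$ ties are added, some placement of at most $\ell$ leaders gives*
$$\mathcal P\ge cn\min\{1,\ell\Delta/m\}.$$

*Proof.* Let $q=4\lceil1344m/\Delta\rceil$, and let $N$ be any positive even integer. Take $q$ copies of $R_N$, called communities, and multiply their weights by $\lfloor(\Delta-2)/3\rfloor\ge\Delta/7$. Each has spectral gap at least $\Delta/42$. Choose one *port* in each community and join the ports by an unweighted path. Then $n=qN$, and all degrees are at most $\Delta$.

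After $m$ ties are added, at least $q/2$ communities contain at most $4m/q\le\Delta/1344$ endpoints of new ties each. Suppose that the port $p$ of such a community $Q$ is its only leader. Let $L_Q$ be the original Laplacian of $Q$, and put $z_a=x_a-x_p$ on $Q$.

Multiply the steady-state equation at each $a\in Q\setminus\{p\}$ by $z_a$ and sum. Each endpoint of a new tie contributes at most $1$ in absolute value, so $z^TL_Qz\le\Delta/1344$. With $\bar z$ the mean of $z$, every $a\in Q$ then satisfies
$$(x_a-x_p)^2\le2\sum_{v\in Q}(z_v-\bar z)^2\le\frac{84}\Delta\cdot\frac\Delta{1344}=\frac1{16}.$$

Let $j=\min\{\lfloor\ell/2\rfloor,q/4\}$, and give each party the ports of $j$ such communities. Then $jN$ opinions are at most $1/4$ and $jN$ opinions are at least $3/4$. Hence $\mathcal P\ge jN/8=nj/(8q)$. Since $q\le4\max\{1,2688m/\Delta\}$, the claim follows. ∎

## 7. Conclusion

We have shown that every connected undirected network has quantiles that satisfy the same inequalities as those of a path, and that this property characterizes reversibility. Quantile panels give the exact worst-case accuracy of two-leader polling with a fixed panel, the exact worst-case value of sequential leader placement, and the optimal order of the number of ties needed to limit polarization.

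Two questions remain open. One is whether an exact panel can be computed in polynomial time when $k$ is part of the input. The other is to determine the worst-case value of the placement game on directed networks.
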